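# Set-Driven and Conservative Learning of Recursive Languages with One Additional Example

Claude

*Autonomous unpublished manuscript*

**Key words:** Algorithmic learning theory, indexed families, characteristic samples

## Abstract

Lange and Zeugmann proved that set-driven machines, conservative machines, and machines with both properties learn the same indexed families from positive data, provided class-comprising hypothesis spaces are allowed. We determine what this equivalence costs in data. The measure is the size of a *characteristic sample*, a set of examples whose presence in the input guarantees a correct hypothesis.

Let $f$ be recursive and nondecreasing. We prove that if some learner has a sample of at most $f(i)$ strings for the $i$th language, then some set-driven, conservative and consistent learner has one of at most $f(i)+1$ strings. This follows from a refinement of the theorem of Lange and Zeugmann that holds separately at every level of an infinite hierarchy.

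The result is sharp in four respects. The additional example is necessary for every constant bound $d\ge1$. Its length cannot be recursively bounded, and conservativeness does not preserve identification with polynomial time and data. The bound $f$ must be supplied in advance. Finally, the hypotheses of the given learner must be uniformly decidable.

## 1. Introduction

In Gold's [4] model of language learning, a machine reads an endless list of the strings of an unknown language and must eventually settle on a correct description of it. Two properties make such a machine easier to trust. It is *set-driven* if it ignores the order and the multiplicity of the examples, and *conservative* if it keeps each hypothesis until an example refutes it.

Although these properties look unrelated, Lange and Zeugmann [13] showed that they have the same power on indexed families of recursive languages, and that they can be achieved together (cf. Proposition 1). Several extensions are known. Kinber and Stephan [8] made set-driven learners of recursively enumerable languages conservative, and Kötzing and Palenta [10] added cautiousness and strong decisiveness. Lange, Grieser and Zeugmann [11] treated learning with anomalies. The closest earlier result is that of Berger et al. [2], who proved that set-driven learners of indexed families can be made total and *witness-based*. This means that every mind change is justified by an example which all later hypotheses contain.

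These theorems concern which families are learnable. We ask how many examples the resulting learner needs. A standard measure, due to Gold [5] and de la Higuera [7], is the size of a characteristic sample. It is closely related to learning from good examples [12] and to collusion-free, or non-clashing, teaching [6, 9]. The earlier simulations are not designed to preserve it. The proof in [13] collects the tell-tales of all preceding hypotheses, and the proof in [2] uses a whole initial segment of the target language.

For non-computable learners there is no cost. Given the samples $T(L)$ of some learner, answer a set $D$ by the unique $L$ with $T(L)\subseteq D\subseteq L$, and by $D$ itself if there is none. This rule is set-driven and conservative. An algorithm, however, cannot recognize characteristic samples, and a conservative algorithm cannot withdraw a consistent guess that was based on a false one.

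We show that for algorithms the cost is exactly one example. Section 3 proves that the equivalence of Lange and Zeugmann holds under every recursive nondecreasing bound on the sample size, if one sufficiently large string is not counted. Their theorem is the case in which no bound is imposed. Section 4 proves the matching lower bound and shows that the other features of the result are necessary, too.

Our construction uses three known devices: sorting the input, conjecturing the data themselves when no hypothesis is safe, and pruning a hypothesis where the given learner would abandon it. All three occur in [13]; see also [2, 8]. The new ingredient is a competition among all small candidate samples, including those not contained in the input. Its outcome depends only on an initial segment of the conjectured language, so one large example settles it. Single remote examples have also been used as witnesses, non-effectively, for the different task of language generation [14].

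## 2. Preliminaries

We identify the strings over a finite alphabet with the natural numbers through the length-lexicographic order. For a set $X$ we put $X{\restriction}s=\{x\in X\mid x\le s\}$. For a finite sequence $\sigma$, we write $\sigma^+$ for its range and $|\sigma|$ for its number of terms. The letters $D$ and $E$ denote nonempty finite sets, and $\vec D$ lists $D$ in increasing order. Proper inclusion is written $\subset$.

An ***indexed family*** is a sequence $\mathcal L=(L_i)_{i\in\mathbb N}$ of nonempty languages with uniformly decidable membership. A ***hypothesis space*** for $\mathcal L$ is an indexed family $\mathcal G=(G_j)_{j\in\mathbb N}$ in which every $L_i$ occurs. A ***text*** for $L$ is an infinite sequence with range $L$.

An ***inductive inference machine*** (IIM) is a total recursive map $M$ from nonempty finite sequences to $\mathbb N\cup\{?\}$. The value $M(\sigma)$ is its current hypothesis, and $?$ means that it has none yet. We call $M(\sigma)$ ***correct*** for $L$ if it is a number $j$ with $G_j=L$.

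**Definition 1. (Gold [4], Wexler and Culicover [15], Angluin [1])** *An IIM $M$ **learns** $\mathcal L$ with respect to $\mathcal G$ if, on every text for every $L_i$, its outputs converge to a hypothesis that is correct for $L_i$. Let $\sigma,\tau$ range over initial segments of texts for members of $\mathcal L$.*

1. *$M$ is **set-driven** if $\sigma^+=\tau^+$ implies $M(\sigma)=M(\tau)$.*
2. *$M$ is **conservative** if $M(\tau)=j$ whenever $M(\sigma)=j$, $\tau$ extends $\sigma$, and $\tau^+\subseteq G_j$.*

As in [13], *CLIM* consists of the families learnable with respect to some hypothesis space, and *CCONSERVATIVE* of those so learnable by a conservative IIM. The prefix *s-* adds the requirement of set-drivenness. The following is the theorem we improve. It is not used in our proofs.

**Proposition 1. (Lange and Zeugmann [13, Theorems 6 and 8])**
$$s\text{-}\mathit{CLIM}=\mathit{CCONSERVATIVE}=s\text{-}\mathit{CCONSERVATIVE}.$$

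**Definition 2. (cf. Gold [5], de la Higuera [7])** *A nonempty finite set $S\subseteq L$ is a **characteristic sample**, briefly a **sample**, of $L$ for $M$ if $M(\sigma)$ is correct for $L$ whenever $S\subseteq\sigma^+\subseteq L$.*

The quantity that our simulation preserves exactly is a slightly weaker one.

**Definition 3.** *Let $r\in L$. A set $F\subseteq L{\restriction}r$ is a **core** of $L$ for $M$, with **threshold** $r$, if $M(\sigma)$ is correct for $L$ whenever $F\subseteq\sigma^+\subseteq L$, $\max\sigma^+\ge r$ and $|\sigma|>r$.*

Every sample $S$ is a core with threshold $\max S$. Conversely, a set-driven IIM ignores $|\sigma|$. For such a machine, a core $F$ with threshold $r$ therefore yields the samples
$$F\cup\{y\},\qquad y\in L,\ y\ge r.\tag{1}$$

A ***size measure*** is a recursive map $F\mapsto\|F\|$ from finite sets to $\mathbb N$, for example cardinality or total string length. A ***bound*** is either a nondecreasing recursive function $f\colon\mathbb N\to\mathbb N$ or the constant $\infty$.

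**Definition 4.** *Fix a size measure, and let $ID$ be one of the learning types above. For a bound $f\ne\infty$, the type $ID[f]$ consists of the families that have an $ID$-learner for which every $L_i$ has a core of size at most $f(i)$. We put $ID[\infty]=ID$.*

Finally, we name the form of the learners that we construct.

**Definition 5.** *An IIM $N$ is **normal** if it depends only on the range of its input and, for all $D$ and $E$, the value $N(D)$ is a number satisfying*

- (N1) $D\subseteq G_{N(D)}$;
- (N2) *if $D\subseteq E\subseteq G_{N(D)}$, then $N(E)=N(D)$.*

A normal IIM is set-driven, consistent and conservative on all inputs. It is witness-based, because a string refuting a hypothesis belongs to all later ones by (N1). By (N2), it also learns every language that it ever conjectures.

## 3. Learning with One Additional Example

Our main theorem says that Proposition 1 holds level by level.

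**Theorem 1.** *For every size measure and every bound $f$,*
$$s\text{-}\mathit{CLIM}[f]=\mathit{CCONSERVATIVE}[f]=s\text{-}\mathit{CCONSERVATIVE}[f].$$
*If $f\ne\infty$, these types also equal $\mathit{CLIM}[f]$. Membership of a family $\mathcal L$ in them is always witnessed by a normal IIM whose hypothesis space contains only members of $\mathcal L$ and finite languages.*

*Proof.* The proof has two parts, linked by the following notion. Let $(K_D)$ be a uniformly decidable family, indexed by the nonempty finite sets, with $D\subseteq K_D$. A pair $(F,r)$ is a *key* of $L$ if $r\in L$, $F\subseteq L{\restriction}r$, and
$$K_D=L\quad\text{for all $D$ with }F\subseteq D\subseteq L\text{ and }\max D\ge r.$$
A key remains a key when $r$ is replaced by a larger element of $L$. We call $(K_D)$ an *$f$-guide* for $\mathcal L$ if every $L_i$ has a key $(F,r)$ with $\|F\|\le f(i)$.

**Lemma 1.** *Let $M$ learn $\mathcal L$ with respect to $\mathcal G$. Suppose that $f\ne\infty$ and every $L_i$ has a core of size at most $f(i)$ for $M$, or that $f=\infty$ and $M$ is set-driven or conservative. Then $\mathcal L$ has an $f$-guide.*

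Obtain $\sigma_D$ from $\vec D$ by repeating the last term until the length is $\max D+1$. Put $K_D=G_j$ if $M(\sigma_D)$ is a number $j$ with $D\subseteq G_j$, and put $K_D=D$ otherwise. This family is uniformly decidable. Let $L=L_i$.

*Case 1.* $f\neq\infty$.

If $F$ is a core of $L$ with threshold $r$, then $(F,r)$ is a key, since $\max D\ge r$ implies $|\sigma_D|>r$.

*Case 2.* $f=\infty$ and $M$ is set-driven.

We use the locking argument of Blum and Blum [3]. If $L$ had no key, every finite subset of $L$ would lie in some $D\subseteq L$ with $M(\sigma_D)$ incorrect. We could then choose such sets $D_0\subseteq D_1\subseteq\cdots$ with union $L$. On the text $\vec D_0\vec D_1\cdots$ the machine would be incorrect infinitely often, a contradiction.

*Case 3.* $f=\infty$ and $M$ is conservative.

Suppose $L$ is infinite. Then $M$ is correct on some initial segment $\vec F$ of the increasing text for $L$. If $F\subseteq D\subseteq L$, then $\sigma_D$ extends $\vec F$, so $M(\sigma_D)=M(\vec F)$. Hence $(F,\max F)$ is a key.

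Suppose $L$ is finite. If $M(\sigma_L)$ describes a superset of $L$, then $M$ keeps it on every text for $L$ extending $\sigma_L$, so it is correct. Otherwise $K_L=L$ by definition. In both cases $(L,\max L)$ is a key. This proves Lemma 1.

**Lemma 2.** *If $\mathcal L$ has an $f$-guide, then $\mathcal L$ is learned by a normal IIM $N$ for which every $L_i$ has a core of size at most $f(i)$. Every infinite language in the hypothesis space of $N$ belongs to $\mathcal L$.*

A *candidate* is a pair $p=(F,r)$ with $F\subseteq\{0,\dots,r\}$. Put $K_p=K_{F\cup\{r\}}$, so that $F\cup\{r\}\subseteq K_p$. Order the candidates first by $r$, then by $\|F\|$, and then by the canonical index of $F$. Each candidate has finitely many predecessors. Let $i(p)$ be the least $i\le r$ with $L_i{\restriction}r=K_p{\restriction}r$, if there is one.

The candidate $p=(F,r)$ is *alive at $s$* if $s\ge r$ and the following two conditions hold.

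- (A1) $K_D{\restriction}s=K_p{\restriction}s$ for all $D$ with $F\subseteq D\subseteq K_p{\restriction}s$ and $\max D\ge r$.
- (A2) Either $s=r$, or else $i(p)$ exists, $\|F\|\le f(i(p))$, and $L_{i(p)}{\restriction}s=K_p{\restriction}s$.

It *leads at $s$* if it is alive at $s$ and no earlier candidate $q$ that is alive at $s$ satisfies $K_q{\restriction}s=K_p{\restriction}s$. Both properties are decidable. Define
$$H_p=\{x\in K_p\mid p\text{ is alive at }\max\{x,r\}\}.$$

Our hypothesis space assigns one index to each nonempty finite set, and one index, describing $H_p$, to each candidate $p=(F,r)$ that is alive at $r$. For such $p$ we have $r\in H_p$. Hence this space is an indexed family.

*Claim 1.* Let $p=(F,r)$.

- (a) If $p$ is alive at $s$, then it is alive at every $s'$ with $r\le s'\le s$, and $H_p{\restriction}s=K_p{\restriction}s$.
- (b) If $p$ is alive at some $s>r$ and $L_i{\restriction}r=K_p{\restriction}r$, then $\|F\|\le f(i)$.
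- (c) If $H_p$ is infinite, then $H_p=L_{i(p)}$.

Conditions (A1) and (A2) at $s'$ follow from those at $s$ by restriction. Together with the definition of $H_p$, this gives (a). In (b), $i(p)$ exists by (A2) and satisfies $i(p)\le i$, so $\|F\|\le f(i(p))\le f(i)$. In (c), part (a) shows that $p$ is alive at all $s\ge r$. Hence $H_p=K_p=L_{i(p)}$ by (A2).

*Claim 2.* If $p$ leads at $s$ and is alive at $s'\ge s$, then $p$ leads at $s'$.

Otherwise some earlier $q$ is alive at $s'$ and has $K_q{\restriction}s'=K_p{\restriction}s'$. The second component of $q$ is at most that of $p$, and hence at most $s$. By Claim 1(a), $q$ is alive at $s$. Since $K_q{\restriction}s=K_p{\restriction}s$, the candidate $p$ does not lead at $s$, a contradiction.

Say that $p=(F,r)$ *captures* $D$ if $p$ leads at $\max D$ and $F\subseteq D\subseteq K_p$. In that case (A1) gives $K_p{\restriction}s=K_D{\restriction}s$ for $s=\max D$. Two candidates that lead at $s$ and have the same initial segment coincide. So at most one candidate captures $D$.

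**IIM $N$:** "Let $D$ be the range of the input. Inspect the finitely many candidates $(F,r)$ with $r\le\max D$. If one of them, say $p$, captures $D$, output the index assigned to $p$. Otherwise output the index assigned to $D$."

*Claim 3.* $N$ is normal.

If no candidate captures $D$, then $N(D)$ describes $D$, and (N1) and (N2) are immediate. Suppose $p=(F,r)$ captures $D$, and let $s=\max D$. Then $D\subseteq K_p{\restriction}s=H_p{\restriction}s$, which is (N1).

Now let $D\subseteq E\subseteq H_p$ and $s'=\max E$. Since $s'\in H_p$ and $s'\ge s\ge r$, the candidate $p$ is alive at $s'$. It leads at $s'$ by Claim 2. As $F\subseteq E\subseteq K_p$, it captures $E$. This is (N2).

*Claim 4.* Every $L_i$ has a core of size at most $f(i)$ for $N$.

Since $f$ is nondecreasing, we may assume that $i$ is the least index of $L=L_i$. Let $(F,r)$ be a key of $L$ with $\|F\|\le f(i)$.

*Case 1.* $L$ is infinite.

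Increase $r$ within $L$ until $r\ge i$ and $L_j{\restriction}r\ne L{\restriction}r$ for all $j<i$. The candidate $p_0=(F,r)$ then has $K_{p_0}=L$ and $i(p_0)=i$, and it is alive at every $s\ge r$.

Let $p=(F',r')$ be the first candidate that has $K_p=L$ and is alive at every $s\ge r'$. Then $H_p=L$, and $\|F'\|\le f(i)$ by Claim 1(b). Each of the finitely many earlier candidates $q$ either has $K_q\ne L$ or, by Claim 1(a), is alive at only finitely many $s$. Hence $p$ leads at some $s\in L$.

By Claim 2, $p$ captures every $D$ with $F'\subseteq D\subseteq L$ and $\max D\ge s$. So $F'$ is a core with threshold $s$.

*Case 2.* $L$ is finite.

Let $s=\max L$. Then $p_0=(F,s)$ is a key, so $K_{p_0}=L$ and $p_0$ is alive at $s$. Let $p=(F',r')$ be the first candidate that is alive at $s$ and has $K_p{\restriction}s=L$. It leads at $s$, and $F'\subseteq L$. If $r'<s$, then $\|F'\|\le f(i)$ by Claim 1(b). If $r'=s$, the ordering of the candidates gives $\|F'\|\le\|F\|\le f(i)$.

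By Claim 1(a), $H_p{\restriction}s=L$. Suppose $H_p$ contained some $x>s$. Then $p$ would be alive at $x$, and (A1) with $D=L$ would give $x\in K_L$. But $K_L=L$, because $L$ has a key. Hence $H_p=L$.

Finally, $p$ captures every $D$ with $F'\subseteq D\subseteq L$ and $\max D=s$. So $F'$ is a core with threshold $s$. This proves Claim 4.

On any text for $L_i$, the core and its threshold eventually appear. From then on $N$ is correct, and by (N2) it never changes its mind. Together with Claim 1(c), this proves Lemma 2.

By the two lemmas, every family in one of the types named in the theorem has a normal learner of the stated kind. Such a learner witnesses membership in all of these types. □

Taking cardinality as the size measure and applying (1), we obtain the announced bound.

**Corollary 2.** *Let $f$ be recursive and nondecreasing. Suppose some IIM learns $\mathcal L$ and has a sample of at most $f(i)$ strings for every $L_i$. Then some normal IIM learns $\mathcal L$ and has a sample of at most $f(i)+1$ strings for every $L_i$.*

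*More precisely, there is $F_i\subseteq L_i$ with $|F_i|\le f(i)$ such that $F_i\cup\{y\}$ is a sample for all but finitely many $y\in L_i$ if $L_i$ is infinite, and for $y=\max L_i$ if $L_i$ is finite.*

For infinite languages, each level has a description that mentions neither learners nor hypothesis spaces. When all $r_i$ are $0$, the condition below is the non-clashing condition of [9] for positive examples.

**Theorem 3.** *Let all members of $\mathcal L$ be infinite. Then $\mathcal L\in s\text{-}\mathit{CCONSERVATIVE}[f]$ if and only if there is a limiting recursive map $i\mapsto(F_i,r_i)$ such that, for all $i$ and $j$,*

1. *$F_i$ is a finite subset of $L_i$ with $\|F_i\|\le f(i)$;*
2. *if $L_i\cap L_j$ includes $F_i\cup F_j$ and contains some $y\ge\max\{r_i,r_j\}$, then $L_i=L_j$.*

*Proof. Necessity.* Take an $f$-guide from Lemma 1. The statement "$(F,r)$ is a key of $L_i$ and $\|F\|\le f(i)$" is co-r.e. So the first pair $(F_i,r_i)$ satisfying it can be computed in the limit. In the situation of Condition 2, the set $D=F_i\cup F_j\cup\{y\}$ satisfies $L_i=K_D=L_j$.

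*Sufficiency.* Let $(F_j^s,r_j^s)$ be a recursive approximation of the map. Given $D$, put $s=\max D$. Let $K_D=L_j$ for the least $j\le s$ with $F_j^s\subseteq D\subseteq L_j$ and $r_j^s\le s$. If there is no such $j$, let $K_D=D$.

Fix $i$. Choose $r\in L_i$ above $i$, $r_i$ and all elements of $F_i$, and so large that the approximations for all $j\le i$ have settled by stage $r$. If $F_i\subseteq D\subseteq L_i$ and $\max D\ge r$, then some $j\le i$ is selected. Condition 2 with $y=\max D$ gives $L_j=L_i$. Hence $(F_i,r)$ is a key, and Lemma 2 applies. □

A *locking set* of $L$ for a set-driven learner is a nonempty finite $F\subseteq L$ such that the learner gives the same output on all $D$ with $F\subseteq D\subseteq L$.

**Corollary 4.** *Let all members of $\mathcal L$ be infinite. Suppose a set-driven machine $M$ learns $\mathcal L$ under an arbitrary assignment of languages to its hypotheses, and every $L_i$ has a locking set of size at most $f(i)$. Then $\mathcal L\in s\text{-}\mathit{CCONSERVATIVE}[f]$.*

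*Proof.* Being a locking set of $L_i$ is a co-r.e. property. So the first one of size at most $f(i)$, say $F_i$, can be computed in the limit. The hypothesis $M(F_i)$ is correct for $L_i$. If $F_i\cup F_j\subseteq L_i\cap L_j$, then $M(F_i)=M(F_i\cup F_j)=M(F_j)$, whence $L_i=L_j$. Apply Theorem 3 with $r_i=0$. □

## 4. Learning with Fewer or Shorter Examples

We now show that Corollary 2 is sharp. The lower bounds hold for a wider class of machines. In this section a *conservative learner* for $\mathcal L$ need only be defined on initial segments of texts for members of $\mathcal L$, and languages may be assigned to its hypotheses arbitrarily. Let $N_0,N_1,\dots$ be an effective list of all partial recursive maps on finite sequences.

We use only two properties of a conservative learner $N$ for $\mathcal L$.

- (P1) If $L$ belongs to $\mathcal L$, $(\sigma\tau)^+\subseteq L$, and $N(\sigma)$ is correct for $L$, then $N(\sigma\tau)=N(\sigma)$.
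- (P2) If $L'\subset L$ both belong to $\mathcal L$ and $\sigma^+\subseteq L'$, then $N(\sigma)$ is not correct for $L$.

Property (P1) is an instance of conservativeness. If (P2) failed, then by (P1) the learner would keep a hypothesis for $L$ on a text for $L'$.

Three of our constructions share a pattern. Put
$$W_k=a^kb\{a,b\}^*,\qquad w_{k,n}=a^kba^n\quad(n\ge1).$$
The languages $W_k$ are pairwise disjoint.

A *rule* is a Turing machine $R$ that writes out a list of pairs $(k,C)$, where $C$ is a nonempty finite subset of $W_k$. We say that $R$ *marks* $C$. We may assume that at most one pair is completed per step, and that a pair $(k,C)$ is completed only at a step $t$ exceeding the total length of $C$. For that step put $z_t=a^kb^{t+1}$.

Define the indexed family $\mathcal L_R$ by $L_{2k}=W_k$ and
$$L_{2t+1}=\begin{cases}C\cup\{z_t\},&\text{if $R$ completes $(k,C)$ at step $t$,}\\ W_0,&\text{if $R$ completes no pair at step $t$.}\end{cases}$$
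A nonempty finite subset of $W_k$ is *free* if all its strings end in $a$ and no marked set includes it.

**Lemma 3.** *Suppose that every $W_k$ has a free subset.*

1. *Some set-driven polynomial-time IIM $M_R$ learns $\mathcal L_R$ with respect to $\mathcal L_R$. For $M_R$, every free subset of $W_k$ is a sample of $W_k$, and $\{z_t\}$ is a sample of $C\cup\{z_t\}$.*
2. *If $N$ is a conservative learner for $\mathcal L_R$ and $C\subseteq W_k$ is marked, then $N(\vec C)$ is not correct for $W_k$.*

*Proof.* We define the learner as follows.

**IIM $M_R$:** "Let $D$ be the range of the input, let $y=\max D$, and let $k$ be the number of leading $a$'s of $y$. If $y=a^kb^{t+1}$, run $R$ for $t$ steps. If $R$ completes a pair $(k,C)$ at step $t$ and $D\subseteq C\cup\{y\}$, output $2t+1$. In all other cases output $2k$."

The running time is polynomial in the total length of the input, since $t$ is less than the length of $y$. If $z_t\in D\subseteq C\cup\{z_t\}$, then $\max D=z_t$ and the output is $2t+1$. If $D\subseteq W_k$ includes a free set, the test fails, because every $z_t$ ends in $b$. The output is then $2k$. This proves Assertion 1. Assertion 2 is (P2) applied to $C\cup\{z_t\}\subset W_k$. □

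First, the additional example cannot be saved, even by a learner that uses the order of its input.

**Theorem 5.** *For every $d\ge1$ there is an indexed family $\mathcal L$ such that*

1. *some set-driven IIM learns $\mathcal L$ with samples of at most $d$ strings;*
2. *for every conservative learner for $\mathcal L$, some member of $\mathcal L$ has no sample of at most $d$ strings.*

*Proof.* For each $k$, let
$$A=\{w_{k,1},\dots,w_{k,d}\},\qquad v=w_{k,d+1},\qquad B=(A\setminus\{w_{k,d}\})\cup\{v\}.$$
The rule $R$ marks all nonempty subsets of $W_k$ with at most $d$ elements, except $A$ and $B$. In parallel, it computes $N_k(\vec A)$ and $N_k(\vec Av)$. If both computations halt, it marks $A$ when the values are equal and $B$ when they differ. At least one of $A$ and $B$ is free, so Lemma 3 gives Assertion 1 for $\mathcal L=\mathcal L_R$.

Let $N_k$ be a conservative learner for $\mathcal L$. Then both computations halt. Suppose $S$ is a sample of $W_k$ for $N_k$ with $|S|\le d$. By Lemma 3, $S$ is unmarked.

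*Case 1.* $N_k(\vec A)=N_k(\vec Av)$.

Then $A$ is marked and $S=B$. By Lemma 3, the common value is incorrect for $W_k$. This contradicts $S\subseteq(\vec Av)^+\subseteq W_k$.

*Case 2.* $N_k(\vec A)\ne N_k(\vec Av)$.

Then $S=A$, so $N_k(\vec A)$ is correct for $W_k$. This contradicts (P1). □

**Corollary 6.** *With cardinality as the size measure, $s\text{-}\mathit{CLIM}[d-1]\subset s\text{-}\mathit{CLIM}[d]$ for every $d\ge1$.*

*Proof.* The family of Theorem 5 lies in level $d$. If it lay in level $d-1$, Theorem 1 and (1) would give a conservative learner with samples of at most $d$ strings. □

Next we ask whether the additional example can be kept short. It cannot, unless exponentially many other examples are supplied.

**Theorem 7.** *There is an indexed family $\mathcal L$ of regular languages, containing every $W_k$, with the following properties.*

1. *Some set-driven polynomial-time IIM learns $\mathcal L$. For this IIM, each member has a sample consisting of one string, whose length is less than twice the number of states of the member's minimal deterministic automaton.*
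2. *For every conservative learner for $\mathcal L$ and every recursive function $g$, there are infinitely many $k$ such that each sample of $W_k$ has at least $2^k$ strings or contains a string longer than $g(k)$.*

*Proof.* Let $U_k=a^kb\{a,b\}^ka$. This set consists of $2^k$ strings of length $2k+2$. Let $(\varphi_j)$ be an effective list of the partial recursive functions.

For $k=\langle e,j,n\rangle$, the rule $R$ waits for $\varphi_j(k)$ to halt and forms the set $X_k$ of all strings in $W_k$ of length at most $\varphi_j(k)$. It then searches, by dovetailing, for a nonempty $C\subseteq X_k$ such that
$$U_k\not\subseteq C\qquad\text{and}\qquad N_e(\vec C)=N_e(\vec C\vec X_k),$$
with both values defined. It marks the first such set it finds, and no other subset of $W_k$. Put $\mathcal L=\mathcal L_R$.

For each $k$, some singleton subset of $U_k$ is free, so Lemma 3 applies. An automaton for $W_k$ has at least $k+2$ states, because the shortest string of $W_k$ has length $k+1$. In a finite language, every string is shorter than the number of states of any automaton for that language. This proves Assertion 1.

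Now let $N_e$ be a conservative learner for $\mathcal L$, let $g=\varphi_j$, and let $k=\langle e,j,n\rangle$ with $n$ arbitrary. Suppose $W_k$ has a sample $S\subseteq X_k$ with $|S|<2^k$. By (P1), $S$ satisfies the search condition. Hence some $C$ is found and marked.

By Lemma 3, the hypothesis $N_e(\vec C\vec X_k)=N_e(\vec C)$ is incorrect for $W_k$. But the range of $\vec C\vec X_k$ lies between $S$ and $W_k$, a contradiction. □

The language $W_k$ has a deterministic automaton with $k+3$ states, and $M_R$ can print automata for its hypotheses in polynomial time. So this family is identifiable from positive examples with polynomial time and data, in the sense of [7]. Taking $g(k)=2^k$ shows that no conservative learner identifies it with polynomial data, whatever its running time. No complexity-theoretic assumption is needed.

The same family illustrates the gain over simulations that rely on initial segments. Take $g(k)=2k+2$. For every conservative learner and infinitely many $k$, a sample that is an initial segment of $W_k$ has at least $2^k$ strings. Corollary 2 provides samples of at most two strings.

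Our simulation receives the bound $f$ in advance. One might hope for a learner that matches, language by language, the smallest samples of the given one. The next theorem excludes this, whatever overhead is allowed.

**Theorem 8.** *There are an indexed family $\mathcal L$ and a set-driven IIM $M$ learning it with the following property. Let $N$ be a conservative learner for $\mathcal L$ that has a sample for every member, and let $m\in\mathbb N$. Then some member has a one-element sample for $M$, but no sample of at most $m$ strings for $N$.*

*Proof.* Let $X_{k,n}$ consist of the first $n$ strings of $W_k$. For every $k=\langle e,m\rangle$ and $n\ge1$, the rule $R$ runs a search, called Search $(k,n)$, for a nonempty $C\subseteq W_k$ such that
$$|C|\le m\qquad\text{and}\qquad N_e(\vec C)=N_e(\vec C\vec X_{k,n}),$$
with both values defined. Each search marks the first set it finds. The set $\{w_{k,1},\dots,w_{k,m+1}\}$ is free, so $M=M_R$ learns $\mathcal L=\mathcal L_R$.

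Let $N=N_e$ and $k=\langle e,m\rangle$, and let $S$ be a sample of $W_k$ for $N$. If $S\subseteq X_{k,n}$, then Search $(k,n)$ cannot succeed. Indeed, for a marked $C\subseteq W_k$, the hypothesis $N(\vec C)$ is incorrect for $W_k$, whereas $N(\vec C\vec X_{k,n})$ is correct.

Hence only finitely many subsets of $W_k$ are marked. Some $\{w_{k,n}\}$ is therefore free, and it is a sample for $M$. On the other hand, by (P1), a sample of at most $m$ strings for $N$ would make every Search $(k,n)$ succeed. □

Finally, the qualitative passage from set-driven to conservative learning remains valid for recursively enumerable hypotheses [8]. Its quantitative form does not. The counterexample uses finite languages, in accordance with Corollary 4.

**Theorem 9.** *There is an indexed family $\mathcal L$ of finite languages such that*

1. *some set-driven machine learns $\mathcal L$ by means of r.e. indices, with a one-element locking set for every member;*
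2. *for every conservative learner for $\mathcal L$ and every $m\ge1$, some member has no sample of at most $m$ strings.*

*Proof.* For each $k=\langle e,m\rangle$ with $m\ge1$, effectively choose the following distinct strings in $W_k$:

- a set $Q$ of $2m^2+2$ strings;
- a string $u_S$ for each $S\subseteq Q$ with $|S|\le m$;
- one further string $c$.

Let $Y_k$ be the set of all these strings. For $x\in Q$ and $S\subseteq Q\setminus\{x\}$ with $|S|\le m$, put
$$B_x=Q\cup\{u_T\mid x\notin T\},\qquad B_{x,S}=S\cup\{u_T\mid x\notin T\}.$$
Then $u_S\in B_{x,S}\subset B_x$.

For each $k$, the procedure below selects at most one pair $(x,S)$. The family $\mathcal L$ lists every $Y_k$, together with $B_x$ and $B_{x,S}$ for each selected pair. It is an effective list of explicitly given finite sets, and hence an indexed family.

*Claim 1.* Assertion 1 holds for any effective selection procedure.

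Let $\beta_k$ and $\gamma_k$ be programs that wait for the selection and then enumerate $B_x$ and $B_{x,S}$, respectively. On $D\subseteq Y_k$, the learner outputs a fixed index of $Y_k$ if $c\in D$. Otherwise it outputs $\beta_k$ if some $y\in D\cap Q$ satisfies $D\subseteq B_y$, and $\gamma_k$ if none does.

Clearly $\{c\}$ and $\{x\}$ are locking sets of $Y_k$ and $B_x$, with correct hypotheses. If $u_S\in D\subseteq B_{x,S}$, then every $y\in D\cap Q$ lies in $S$, so $u_S\notin B_y$. The output is therefore $\gamma_k$, and $\{u_S\}$ is a locking set of $B_{x,S}$. This proves Claim 1.

The selection procedure waits until $N_e$ has halted on all nonempty sequences over $Y_k$ of length at most $3m$. Call a nonempty $C\subseteq B_x$ with $|C|\le m$ *$x$-stable* if $N_e(\tau\rho)=N_e(\tau)$ for all sequences $\tau,\rho$ over $B_x$ with
$$C\subseteq\tau^+,\qquad|\tau|\le2m,\qquad|\rho|\le m.$$
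Once the wait is over, this property can be decided. If some $x\in Q$ has no $x$-stable set, select $(x,\emptyset)$.

Otherwise choose an $x$-stable set $C_x$ for every $x\in Q$. Say that $x$ *excludes* $y\in Q$ if $y\in C_x$, or if $y\in T$ for some $u_T\in C_x$. Each $x$ excludes at most $m^2$ elements. Since $\binom{|Q|}{2}>|Q|\,m^2$, there are $x\ne y$ of which neither excludes the other. For these,
$$C_x\cup C_y\subseteq B_x\cap B_y\qquad\text{and}\qquad y\notin C_x.$$
Select $(y,S)$ with $S=C_x\cap Q$. Note that $C_x\subseteq B_{y,S}$.

*Claim 2.* Assertion 2 holds.

Let $N_e$ be a conservative learner for $\mathcal L$, and let $k=\langle e,m\rangle$. The wait ends, because $Y_k$ belongs to $\mathcal L$. Suppose first that $(x,\emptyset)$ was selected for lack of an $x$-stable set. Then $B_x$ has no sample of at most $m$ strings, since such a sample would be $x$-stable by (P1).

In the remaining case, suppose that $B_y$ has a sample $V$ with $|V|\le m$. The $y$-stability of $C_y$ and the $x$-stability of $C_x$ give
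$$N_e(\vec C_x\vec C_y\vec V)=N_e(\vec C_x\vec C_y)=N_e(\vec C_x).$$
The left-hand side is correct for $B_y$. Since $C_x\subseteq B_{y,S}\subset B_y$, this contradicts (P2). □

## 5. Summary

Set-driven and conservative learning of indexed families coincide under every recursive nondecreasing bound on the size of cores. The theorem of Lange and Zeugmann is the top level of the resulting infinite hierarchy. The table collects the consequences for the amount of data.

| Given learner | Best guarantee for a set-driven conservative learner | Reference |
|---|---|---|
| cores of size at most $f(i)$ | cores of size at most $f(i)$ | Theorem 1 |
| samples of at most $d$ strings | samples of at most $d+1$ strings | Corollary 2, Theorem 5 |
| polynomial time and data | no recursive bound on the length of samples of bounded cardinality, and no polynomial data | Theorem 7 |
| small samples, but no bound given in advance | no bound in terms of the given sample size | Theorem 8 |
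| r.e. hypotheses, locking sets of at most $d$ strings | $d+1$ strings if all targets are infinite, no bound in general | Corollary 4, Theorems 5 and 9 |

These results concern data. We claim no useful bound on the running time of the learner in Theorem 1, since Condition (A1) involves an exhaustive search.

Two questions remain. The first is whether Theorem 3 has an equally simple counterpart for families that contain finite languages. The second concerns weak-monotonic learners, which may enlarge a consistent hypothesis and need not satisfy (P1). It is open whether they can always do without the additional example.
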